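# Event-Based Federated Q-Learning: A Proof by Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the error bound of Er & Muehlebach (2024) for event-based QAvg, with the same rate and constants. Constant shifts of an agent's optimal Q-function evolve explicitly under its local update, and the update preserves order. Comparing the iterates with these shifts proves the bound in one induction, without a contraction estimate. The argument also yields a smaller bound on underestimation.

## 1. Introduction

In event-based federated Q-learning, an agent uploads its Q-table only if the table differs from the server's copy by more than a threshold $\delta$. Er & Muehlebach (2024) showed that the server's error is at most $2\delta+3\epsilon$ plus a term that halves in every round, where $\epsilon$ measures the heterogeneity of the environments. Their proof passes through a contraction theorem and three lemmas. We replace these by one chain of entrywise inequalities and its mirror image. The local update then has to be evaluated only on a one-parameter family of tables, where it reduces to multiplication by a scalar.

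## 2. Related Work

We first recall the existing analyses and then the origins of the comparison technique.

QAvg (Jin et al., 2022) is a federated form of Q-learning (Watkins & Dayan, 1992) for agents with different dynamics. Er & Muehlebach (2024) combined it with the send-on-delta rule (Miskowicz, 2006). The algorithm and Theorem 5.1 below are theirs, as is the idea of measuring each agent against its own optimal Q-function. We know of no other published proof of this theorem.

The closest general analysis is that of Malinovsky et al. (2020, Section 2.2), who study local iterations of Euclidean contractions with exact communication. They obtain an auxiliary fixed point from Banach's theorem and bound its distance to the target in a second theorem. Our argument needs no such auxiliary point.

Comparison arguments are classical in dynamic programming. Blackwell (1965) derived contraction from monotonicity and the discounting of constants, and Bertsekas & Tsitsiklis (1996, Chapter 6) use these two properties to bound the error of approximate value iteration. For single-agent Q-learning, Wainwright (2019) encloses the error between two sequences, and Lee (2026) analyzes its two signs separately. We claim no novelty for the technique. Our contribution is to apply it to a whole federated round, so that local updates, heterogeneity and skipped uploads are handled together.

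## 3. Problem Formulation

There are $n$ environments with common finite state and action sets $\mathcal S$ and $\mathcal A$, reward $R$, and discount factor $\gamma\in(0,1)$. Environment $k$ has transition probabilities $\mathcal P_k$. Its optimal Q-function $Q_*^k$ satisfies the Bellman equation (Puterman, 1994, Chapter 6),

$$Q_*^k(s,a)=R(s,a)+\gamma\sum_{s'}\mathcal P_k(s'\mid s,a)\max_{a'}Q_*^k(s',a'). \tag{1}$$

This is the only fact about Markov decision processes that the main proof uses.

The target $Q_*$ is the Q-function of a policy $\pi^*$ that maximizes the discounted return averaged over the environments. Heterogeneity is measured by a number $\epsilon$ such that

$$|Q_*^k-Q_*|_\infty\le\epsilon,\qquad k=1,\dots,n. \tag{2}$$

Inequalities between tables are entrywise, and $Q+c$ denotes the table $Q$ with the scalar $c$ added to every entry.

## 4. Event-Based Federated Q-Learning Algorithm

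For a step size $\alpha\in(0,1]$, one local update of agent $k$ maps $Q$ to the table

$$(L_kQ)(s,a)=(1-\alpha)Q(s,a)+\alpha\Big[R(s,a)+\gamma\sum_{s'}\mathcal P_k(s'\mid s,a)\max_{a'}Q(s',a')\Big]. \tag{3}$$

Er & Muehlebach leave the range of $\alpha$ implicit but use it in their Lemma A.4. Section 6 shows that the theorem fails without it. As in their paper, the trigger may use any norm $|\cdot|$ with $|\cdot|_\infty\le|\cdot|$. The server's copy of the table of agent $k$ is denoted by $Q^k_{[t]}$.

> **Algorithm 1** Event-Based QAvg (Er & Muehlebach, 2024)
>
> Start from arbitrary tables $Q^k_{[0]}$ with average $\bar Q_0$. For $t=0,1,\dots$:
>
> 1. Agent $k$ applies $E$ local updates to the broadcast table and obtains $L_k^E\bar Q_t$.
> 2. If $|L_k^E\bar Q_t-Q^k_{[t]}|>\delta$, it uploads $Q^k_{[t+1]}=L_k^E\bar Q_t$. Otherwise $Q^k_{[t+1]}=Q^k_{[t]}$.
> 3. The server broadcasts $\bar Q_{t+1}=\frac1n\sum_{k=1}^nQ^k_{[t+1]}$.

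In both cases of step 2,

$$L_k^E\bar Q_t-\delta\;\le\;Q^k_{[t+1]}\;\le\;L_k^E\bar Q_t+\delta. \tag{4}$$

## 5. Convergence Analysis

The main result bounds the server's error in terms of the threshold and the heterogeneity.

**Theorem 5.1** (Er & Muehlebach, 2024). *Suppose that (2) holds and that $E\ge\frac{\log2}{\alpha(1-\gamma)}$. Then, for every $t\ge0$, Algorithm 1 satisfies*

$$|\bar Q_t-Q_*|_\infty\le\Big(\frac12\Big)^t|\bar Q_0-Q_*|_\infty+2\delta+3\epsilon.$$

*Proof.* The complete argument is in Appendix A. □

The original proof first bounds the distance between the Bellman images of two arbitrary tables (their Theorem A.2). It propagates this bound through the local updates (Lemma A.4), splits the averaged error into learning and communication terms (Lemma A.5), and solves a recursive inequality (Lemma A.6).

In the comparison proof, monotonicity lets us replace the unknown table $\bar Q_t$ by a table $Q_*^k+c$ before any update is applied. The $E$ updates are then computed exactly, so no difference of maxima is estimated. Each stored table satisfies the final bound individually, so the average needs no decomposition. The bound itself serves as the induction hypothesis, so no recursion has to be solved. The arithmetic behind the constants is the same in both proofs.

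The two sides of the error are treated independently, which gives a refinement.

**Corollary 5.2.** *If, in addition, $Q_*\le\frac1n\sum_kQ_*^k$, then for every $t\ge0$,*

$$\bar Q_t\ge Q_*-\Big(\frac12\Big)^t|\bar Q_0-Q_*|_\infty-2\delta-\epsilon.$$

The additional hypothesis holds when $Q_*$ is the average of the action-value functions of $\pi^*$ in the $n$ environments, because the $k$-th of these is at most $Q_*^k$. The corollary is proved at the end of Appendix A.

## 6. Analytical Evaluation

We examine the limits of the theorem in two environments that can be solved by hand. Neither is needed for the proof. Both have one agent, one action and zero reward, so $Q_*=0$ and $\epsilon=0$.

**Single State:** One round of local updates multiplies the table by $q=(1-\alpha(1-\gamma))^E$. If $\delta=0$, then $\bar Q_t=q^t\bar Q_0$. If $\delta>0$, the trigger uses the absolute value, and $\bar Q_0=\delta/(1-q)$, then the agent never uploads and the error stays at $\delta/(1-q)$. For $\gamma=1/2$ and $\alpha=2\log 2/E$ with $E\ge2$, the hypotheses hold and $q\to1/2$ as $E\to\infty$. Hence neither the rate $1/2$ nor the coefficient of $\delta$ can be lowered uniformly.

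**Two-State Swap:** Let two states alternate deterministically, and take $\delta=0$ and $\bar Q_0=(1,-1)$. Each local update multiplies this table by $1-\alpha(1+\gamma)$. For any $\alpha>1$, this factor is below $-1$ when $\gamma$ is close to $1$, and the iterates diverge for every $E\ge1$. The condition $\alpha\le1$, which makes the update monotone, therefore cannot be dropped.

## 7. Discussion and Future Work

The error bound for event-based QAvg follows from order preservation and one explicit family of local trajectories. The proof uses the trigger only through (4), so it also covers quantized uploads with entrywise error at most $\delta$. It uses the average only as a rule that stays between the smallest and largest input in each entry. Theorem 5.1 thus also holds for weighted averages and entrywise medians. We have not determined whether the coefficient of $\epsilon$ can be lowered for overestimation under the hypothesis of Corollary 5.2.

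## A. Proof of Theorem 5.1

Two properties can be read off from (3). First, $Q\le Q'$ implies $L_kQ\le L_kQ'$, because $Q$ enters only through maxima and nonnegative weights. Second, a constant $c\in\mathbb R$ passes through the maximum and the expectation, so (1) gives

$$L_k(Q_*^k+c)=(1-\alpha)(Q_*^k+c)+\alpha(Q_*^k+\gamma c)=Q_*^k+\rho c, \tag{5}$$

where $\rho=1-\alpha(1-\gamma)\in(0,1)$.

**Theorem 5.1** (restated). *If (2) holds and $E\ge\frac{\log2}{\alpha(1-\gamma)}$, then for every $t\ge0$,*

$$Q_*-r_t\le\bar Q_t\le Q_*+r_t,\qquad r_t:=2^{-t}|\bar Q_0-Q_*|_\infty+2\delta+3\epsilon.$$

*Proof.* Note that $\rho^E\le e^{-\alpha(1-\gamma)E}\le\frac12$ and $r_{t+1}=\epsilon+\frac12(r_t+\epsilon)+\delta$.

The case $t=0$ is immediate. If the claim holds at $t$, then by (2) the table $\bar Q_t$ lies between $Q_*^k-r_t-\epsilon$ and $Q_*^k+r_t+\epsilon$ for every $k$. Using (4) with monotonicity, then (5), then (2), we obtain

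$$Q^k_{[t+1]}\le L_k^E(Q_*^k+r_t+\epsilon)+\delta=Q_*^k+\rho^E(r_t+\epsilon)+\delta\le Q_*+r_{t+1}, \tag{6}$$

$$Q^k_{[t+1]}\ge L_k^E(Q_*^k-r_t-\epsilon)-\delta=Q_*^k-\rho^E(r_t+\epsilon)-\delta\ge Q_*-r_{t+1}. \tag{7}$$

Averaging over $k$ gives the claim at $t+1$. □

*Proof of Corollary 5.2.* Put $\ell_t=r_t-2\epsilon\ge0$, so that $\ell_{t+1}=\frac12(\ell_t+\epsilon)+\delta$ and $\bar Q_0\ge Q_*-\ell_0$. If $\bar Q_t\ge Q_*-\ell_t$, the first two steps of (7), with $\ell_t$ in place of $r_t$, and $\rho^E\le\frac12$ give $Q^k_{[t+1]}\ge Q_*^k-\ell_{t+1}$. Averaging and using $\frac1n\sum_kQ_*^k\ge Q_*$ yields $\bar Q_{t+1}\ge Q_*-\ell_{t+1}$. □
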